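# The Price of Granularity: Tight Competitive Ratios for Cloudlet Hierarchies with Fixed Prices

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge operator can switch off single servers, whole cloudlets, or units in between. We ask how much each such granularity costs an online controller. We consider hierarchies of any size with fixed prices, hard capacities, and a fixed number of access points. Let $\rho$ be the largest break-even time, i.e., the largest ratio of a device's switching cost to its operating price. Suppose that devices of one granularity have about the same break-even time, and that coarser devices have longer ones. For any fixed number $L\ge2$ of granularities, we prove that the optimal competitive ratio is $\Theta((\log\rho/\log\log\rho)^{L/2})$. Without delay costs the exponent is $(L-1)/2$. For arbitrary hierarchies of unbounded depth, the optimal ratio is $2^{\Theta(\sqrt{\log\rho})}$. The upper bounds come from a deterministic algorithm that uses stable committees from voting theory and does not run in polynomial time. The matching lower bounds hold for randomized algorithms and use cloudlets with non-identical servers. We also prove a lower bound of $\Omega((\log\rho)^{1/3})$ with one server per cloudlet, when break-even times may differ among servers.**

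## I. Introduction

A small data center spends much of its energy on equipment that stays on as long as any of its servers does. For this reason Jiao, Pu, Wang, Lin, and Li [1] proposed controlling a cloudlet network at two granularities, servers and cloudlets, with a switching cost at each. The same reasoning applies to racks, chassis, and cooling zones. However, each added granularity also makes the online problem harder. Switching on a coarse unit is a long commitment, and the right unit depends on which of its parts the future workload will favor.

In this paper we study the *price of granularity*: how the best possible competitive ratio depends on the number of granularities. To isolate this effect, we fix the prices and allow networks of any size. The remaining parameter is $\rho$, the largest ratio of a device's switching cost to its per-slot price. Solving each slot while ignoring switching costs is $(1+\rho)$-competitive.

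Earlier work leaves this question open. The ratio in [1] grows at least linearly in both the total capacity and the cloudlets' break-even time. Tight ratios for right-sizing [2]–[4] concern one granularity. Guarantees for covering with leases or recourse [8], [9] depend on the size of the instance.

We determine the ratio as a function of $\rho$. Call a hierarchy *ordered* if no device has a longer break-even time than its parent. Call it *graded* if, in addition, devices of the same granularity have equal break-even times. Both conditions apply after rounding to powers of two. Let $\Lambda=\log\rho/\log\log\rho$. For a fixed number of access points and a fixed $L\ge2$, our results are as follows.

| Hierarchies with fixed prices | Optimal ratio, deterministic or randomized |
|---|---|
| graded, $L$ granularities | $\Theta(\Lambda^{L/2})$ |
| graded, $L$ granularities, no delays | $\Theta(\Lambda^{(L-1)/2})$ |
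| ordered, $L$ granularities | $(\log\rho)^{\Theta(L)}$ |
| arbitrary, unbounded depth | $2^{\Theta(\sqrt{\log\rho})}$ |

In a graded hierarchy, each granularity thus multiplies the ratio by $\Theta(\sqrt\Lambda)$, and server-dependent delay acts as one more granularity. No hierarchy, however deep, forces a ratio polynomial in $\rho$.

Our algorithm makes integral decisions and respects capacities exactly. Its ratio is independent of the number of devices, the capacities, the delays, and the horizon. Its running time is exponential, and its ratio contains a factor $8^m$ for $m$ access points, which we have not optimized. The matching lower bounds use one access point, but they let the servers of a cloudlet differ. For the identical-server cloudlets of [1] we prove the weaker bound $\Omega((\log\rho)^{1/3})$, on ordered networks.

## II. Models and Problem Formulation

### A. System Models

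**Devices.** A network is a finite rooted forest of *devices*, known in advance. Its roots are cloudlets and its leaves are servers. It has $L$ granularities if every root-to-leaf path has $L$ devices. The $\ell$-th device of such a path has granularity $\ell$. A set of devices is *closed* if it contains the parent of each of its non-root members.

**Workload and Delay.** There is a set $\mathcal J$ of $m$ access points. Server $i$ has capacity $\mu_i$, and sending it one unit of workload from $j\in\mathcal J$ costs $d_{ij}\in[0,\infty)$. The workloads $\lambda_{jt}\ge0$ are revealed at the start of slot $t$, and their sum never exceeds the total capacity. A slot is *busy* if it has positive workload, and *idle* otherwise.

**Costs.** Device $v$ costs $p_v>0$ per slot while on, and $c_v\ge0$ each time it is switched on. Its *break-even time* $c_v/p_v$ is at most $\rho$, where $\rho\ge16$. Let $\tau(v)$ be the least power of two that is at least $\max\{1,c_v/p_v\}$. A network with $L$ granularities is *ordered* if $\tau$ never increases from parent to child. It is *graded* if it is ordered and $\tau(v)$ depends only on the granularity of $v$. Logarithms are binary.

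### B. Problem Formulation

In each slot the controller chooses a closed set $Z_t$ of running devices, with $Z_0=\emptyset$, and a routing $x_{ijt}\ge0$:

$$\begin{aligned}
\min\quad&\sum_t\Big(\sum_{i,j}d_{ij}x_{ijt}+\sum_{v\in Z_t}p_v+\sum_{v\in Z_t\setminus Z_{t-1}}c_v\Big)\\
\text{s.t.}\quad&\textstyle\sum_i x_{ijt}\ge\lambda_{jt},\qquad \sum_jx_{ijt}\le\mu_i\mathbf 1[i\in Z_t].
\end{aligned}$$

The problem of [1] with fixed prices is the case $L=2$ in which the servers of each cloudlet are identical.

An algorithm is $\alpha$-competitive if, on every workload sequence fixed in advance, its expected cost is at most $\alpha\,\mathsf{OPT}$ plus a constant depending on the network. Our upper bounds need no such constant.

If each price fluctuates within $[p_v,\kappa p_v]$, our upper bounds grow by at most a factor $\kappa$. Some restriction on prices is necessary. For integral $\rho$, take $2^\rho$ unit servers with switching cost $\rho$ and price 1, and unit workload for $\rho$ slots. After each slot, let a random half of the remaining cheap servers become prohibitively expensive. The optimum pays $2\rho$. An online algorithm loses at least half a server per slot in expectation, so it pays $\Omega(\rho^2)$. Arbitrary prices thus force a ratio of $\Omega(\rho)$ at a single granularity.

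## III. Algorithm Design

### A. Challenges and Idea

**Algorithmic Challenges.** A workload pattern determines how much it is worth spending on each time scale. If there are $E$ such spending profiles, each may favor different cloudlets. Buying the favorite of every profile can lose a factor $E$, since the optimum may own one cloudlet that is good enough for all of them. Capacities are hard, so the controller must match what the optimum achieves for a profile exactly.

**Algorithmic Idea.** We treat profiles as voters and purchases as candidates. There is a committee of $O(\sqrt E)$ candidates such that any other candidate, including the optimum's, is preferred by at most $\sqrt E$ voters. We can afford both the committee and the favorites of those voters. We hold such elections on every time scale and coordinate them so that fine committees need few coarse devices. We use the following result of Jiang, Munagala, and Wang.

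**Lemma 1** ([10, Theorem 1]). *Suppose each voter in a finite set $V$ assigns real utilities to finitely many candidates. For every real $g>0$ there is a committee of at most $32|V|/g$ candidates such that each candidate is strictly preferred to all members by at most $g$ voters.*

This is their theorem with unit weights, weight limit $32|V|/g$, and committees ranked by their best member. The committee may be empty. We call $g$ the *tolerance*.

### B. Proposed Algorithms

**Windows.** We partition the servers into *classes*. Each class has window lengths $\tau_1\ge\dots\ge\tau_k=1$, all powers of two. Its *level-$\ell$ windows* are the consecutive blocks of $\tau_\ell$ slots, so windows are nested. We use two tunings, which also set parameters $N$ and $\Gamma$.

- *Tuning I, for ordered networks.* Let $k=L+1$. Two servers share a class if the values of $\tau(\cdot)$ along their root-to-leaf paths agree, and these values are $\tau_1,\dots,\tau_L$. Let $N\ge8$ be the least integer with $N^{(N-1)/3}\ge2\rho$, and let $\Gamma=N^{1/3}$. Then $N=O(\Lambda)$.
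- *Tuning II, for any network.* There is one class. Let $k=\lceil\sqrt{\log\rho}\,\rceil+1$, $\Gamma=2^{k-1}$, $N=2$, and $\tau_\ell=\Gamma^{k-\ell}$. Then $\tau_1\ge\rho$.

In both tunings,
$$\Gamma\ge2,\qquad \tau_\ell/\tau_{\ell+1}\le\Gamma^{N-1}.\tag{1}$$

**Plan Trees.** For a nonempty $X\subseteq\mathcal J$, let $d_{iX}=\min_{j\in X}d_{ij}$. For a set $Z$ of servers and $D\ge0$, let
$$\phi_X(Z,D)=\max\Big\{\sum_{i\in Z}f_i:\ 0\le f_i\le\mu_i,\ \sum_{i\in Z}d_{iX}f_i\le D\Big\}.$$
Let $\varepsilon=\min_vp_v$. For each class $\sigma$ and each $X$ we build a finite *plan tree* whose root is at level 0.

- A node at level $\ell$, for $1\le\ell<k$, is a sequence $(A_1,\dots,A_\ell)$ of device sets such that every union $A_1\cup\dots\cup A_i$ is closed. Its parent omits $A_\ell$. Its cost is $\sum_{v\in A_\ell}(c_v+\tau_\ell p_v)$.
- A leaf, at level $k$, appends a delay *allowance* $D$ and costs $D$. Allowances are the multiples of $\varepsilon$ from 0 up to the first one exceeding $\max_{i,j}d_{ij}\sum_i\mu_i$. The leaf's *score* is $\phi_X(Z,D)$, where $Z$ is the set of class-$\sigma$ servers in $A_1\cup\dots\cup A_{k-1}$.

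Let $M$ be the number of trees. Every internal node has a child of cost zero. We count a node among its own ancestors and descendants.

The root is always *held*. A level-$\ell$ node can be bought when its parent is held, and it is then held until the current level-$\ell$ window ends. We run exactly the devices that appear in held nodes. A slot is *settled* once its workload can be routed to running servers with delay cost at most the total allowance of the held leaves.

**Budgets.** A *budget vector* is $b=(b_1,\dots,b_k)$, where $b_1=2^z$ for an integer $z$ and
$$b_{\ell+1}/b_\ell\in\{1,\Gamma^{-1},\dots,\Gamma^{-(N-1)}\}.$$
Write $b_{\le\ell}$ for its prefix of length $\ell$. Such a prefix extends to $N^{k-\ell}$ vectors. A level-$\ell$ node *fits* $b$, or $b_{\le\ell}$, if its level-$i$ ancestor costs at most $b_i$ for each $1\le i\le\ell$.

For a node $u$ that fits $b$, let $\mathrm{val}(u,b)$ be the largest score of a leaf below $u$ that fits $b$. For a set $C$ of such nodes, let $\mathrm{val}(C,b)$ be the maximum over $C$, or $-\infty$ if $C$ is empty. We say that $u$ *beats $C$ at $b$* if $\mathrm{val}(u,b)>\mathrm{val}(C,b)$. Set
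$$r=N^{(k-1)/2},\qquad Q=32(1+\Gamma^3/N)\,r,\qquad R=8k5^kMQ.$$

**Committees.** In each tree and for each $b_1$, we apply Lemma 1 as follows. All prefixes and vectors here start with $b_1$.

- *Private committees.* Let $\beta$ be a prefix of length $\ell$. The voters are the vectors extending $\beta$, the candidates are the level-$\ell$ nodes that fit $\beta$, and the utility is $\mathrm{val}$. The tolerance is $r$ if $\ell=1$ and $r/\Gamma$ otherwise. Call the result $P(\beta)$.
- *Shared committees.* For each $\ell\ge2$ we hold one joint election. A candidate consists of a level-1 node $a$ that fits $b_1$ and, for every prefix $\beta$ of length $\ell$, a level-$\ell$ descendant $u_\beta$ of $a$ that fits $\beta$. All $r^2$ vectors vote, and voter $b$ has utility $\mathrm{val}(u_{b_{\le\ell}},b)$. The tolerance is $N^{\ell-1}r/\Gamma^2$. Let $S(\beta)$ consist of the nodes $u_\beta$ of the elected candidates. For $\ell=1$, put $S(\beta)=P(\beta)$.

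Given $b$, consider each nonempty set $C$ among $\{\text{root}\}$, $P(b_{\le\ell})$, and $S(b_{\le\ell})$, for $1\le\ell\le k$. Fix a leaf below a member of $C$ that fits $b$ and has score $\mathrm{val}(C,b)$. These at most $2k$ leaves are the *targets* of $b$.

**Algorithm.** We keep one continuous clock. In each tree, let $y_\ell$ be the advance of the clock since the current level-$\ell$ window began, so $y_1\ge\dots\ge y_k$. The tree's *current vector* is chosen in the order $\ell=1,\dots,k$, by taking the least permitted $b_\ell\ge y_\ell$. A permitted value exists because $b_{\ell-1}\ge y_{\ell-1}\ge y_\ell$.

**Algorithm 1:** Online control, $\forall t$

1. Release every node whose window has ended, and reset its payments to zero.
2. If the slot is busy, advance the clock by $\varepsilon$.
3. While the slot is not settled, advance the clock at unit rate. In every tree, pay at rate $R$ toward each node that is the first unheld node on the path to a target of the current vector. Buy such a node as soon as its payments reach its cost.
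4. Run the devices of the held nodes, and route the workload at minimum delay cost.

## IV. Performance Analysis

Let $Y$ be the final clock value and $T'$ the number of busy slots. Let $W$ be the cost of a reference solution defined below. We establish the chain
$$\begin{aligned}
\mathsf{ALG}&\le 2kMR\,Y&&\text{(2a)}\\
&\le4kMR\,(W+\varepsilon T')&&\text{(2b)}\\
&\le4kMR\cdot\gamma M\,\mathsf{OPT},&&\text{(2c)}
\end{aligned}$$
where $\gamma=10$ in Tuning I and $\gamma=4\Gamma$ in Tuning II.

Since windows are nested, the parent of a held node is held, and the running set is closed. The cost of $(A_1,\dots,A_\ell)$ covers switching on $A_\ell$ and running it to the end of the window. The allowances cover the delay. At most $2kM$ nodes are paid at any moment, which gives (2a). We next prove (2c), and then (2b).

### A. The Reference Solution

**Lemma 2.** *Let $Z$ be a set of servers. If $\phi_X(Z,D_X)\ge\sum_{j\in X}\lambda_j$ for every nonempty $X\subseteq\mathcal J$, then $\lambda$ can be routed to $Z$ with delay cost at most $\sum_XD_X$.*

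*Proof.* Taking $X=\mathcal J$ shows that the routing problem is feasible. By duality, its optimum equals $\sum_j\lambda_j\alpha_j-\sum_{i\in Z}\mu_i\eta_i$ for some $\alpha,\eta\ge0$ with $\alpha_j-\eta_i\le d_{ij}$.

Number the access points so that $\alpha_1\ge\dots\ge\alpha_m$, and put $\alpha_{m+1}=0$. Let $X_h=\{1,\dots,h\}$ and $g_h=\alpha_h-\alpha_{h+1}$. The vector $f$ attaining $\phi_{X_h}(Z,D_{X_h})$ gives
$$g_h\sum_{j\le h}\lambda_j\le g_h\sum_{i\in Z} f_i\le D_{X_h}+\sum_{i\in Z}\mu_i(g_h-d_{iX_h})^+.$$
The left sides sum to $\sum_j\lambda_j\alpha_j$. It therefore suffices to show that $\sum_h(g_h-d_{iX_h})^+\le\eta_i$ for each $i$.

If this sum is positive, let $h$ index its first positive term, and let $j\le h$ attain $d_{iX_h}$. The sum is at most $\alpha_h-d_{iX_h}\le\alpha_j-d_{ij}\le\eta_i$. □

**Lemma 3.** *One can choose a reference leaf in every tree and slot so that the following hold.*

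1. *Its level-$\ell$ ancestor is constant on each level-$\ell$ window.*
2. *A slot is settled whenever every tree holds a leaf that scores at least as much as its reference leaf.*
3. *The total cost $W$ of these ancestors, summed over trees, levels, and windows, satisfies $W+\varepsilon T'\le\gamma M\,\mathsf{OPT}$.*

*Proof.* Fix an optimal schedule. A *run* of a device is a maximal interval during which it is on. A run of $v$ of length $s$ costs $c_v+sp_v$. We first define $A_\ell$ for each level-$\ell$ window $I$ with $\ell<k$.

*Tuning I.* Let $A_\ell$ consist of the granularity-$\ell$ ancestors of the class-$\sigma$ servers that are on at some slot of $I$. The unions are closed because windows are nested. Each $v\in A_\ell$ has $\tau(v)=\tau_\ell$, so $c_v\le\tau_\ell p_v\le p_v+2c_v$. A run of length $s$ meets at most $s/\tau_\ell+2$ windows. It therefore contributes at most $(s/\tau_\ell+2)\,2\tau_\ell p_v\le8(c_v+sp_v)$ to each tree.

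*Tuning II.* Assign a run of length $s$ to the largest $\ell<k$ with $\tau_\ell\ge s$, or to $\ell=1$ if $s>\tau_1$. Let $A_\ell$ consist of the devices with a run that is assigned to $\ell$ and meets $I$. A run of a child lies within a run of its parent, which is assigned to the same or a smaller level. Hence the unions are closed. A run with $s\le\tau_1$ meets at most two windows and contributes at most $2(c_v+\Gamma sp_v)$. A longer run contributes at most $(3s/\tau_1)\,2\tau_1p_v$. Both amounts are at most $3\Gamma(c_v+sp_v)$.

In a busy slot, take as allowance the optimum's delay cost in that slot, rounded up to a multiple of $\varepsilon$. In an idle slot take 0. The optimum pays at least $\varepsilon$ of operating cost in each busy slot. So $\varepsilon T'\le\mathsf{OPT}$, and the allowances total at most $\mathsf{OPT}$ in each tree. This proves properties 1 and 3.

For property 2, fix a busy slot and a set $X$. Each reference leaf contains all servers of its class that the optimum runs. Taking $f_i=\sum_{j\in X}x_{ijt}$ from the optimal routing shows that the reference scores of the trees $(\sigma,X)$ sum to at least $\sum_{j\in X}\lambda_{jt}$. The same then holds for the assumed held leaves. Classes are disjoint, so the vectors attaining their scores can be added. Lemma 2 now applies, with $D_X$ the sum of their allowances over $\sigma$. □

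### B. Competitive Ratio

Put $q_1=Q$, and $q_\ell=Q/\Gamma$ for $\ell\ge2$. The factor $\Gamma$ saved at the finer levels will offset the coarse rounding of their budgets.

**Lemma 4.** *Fix a tree, a value $b_1$, and a level-1 node $a$ that fits $b_1$. One can choose $C_a(\beta)\in\{P(\beta),S(\beta)\}$ for all prefixes starting with $b_1$ so that, for each such $\beta$ of length $\ell$:*

1. *every level-$\ell$ descendant of $a$ that fits $\beta$ beats $C_a(\beta)$ at no more than $q_\ell$ vectors extending $\beta$;*
2. *for each $j\ge\ell$, the members of all sets $C_a(\beta')$, where $\beta'$ extends $\beta$ and has length $j$, together have at most $q_\ell$ ancestors at level $\ell$.*

*Proof.* For $\ell=1$, property 1 holds with bound $r$, and $|C_a(\beta)|\le32r\le Q$.

For $\ell\ge2$, call $\beta$ *exceptional* if some level-$\ell$ descendant of $a$ that fits $\beta$ beats $S(\beta)$ at more than $r/\Gamma$ vectors extending $\beta$. Choose $P(\beta)$ if $\beta$ is exceptional, and $S(\beta)$ otherwise. Property 1 then holds with bound $r/\Gamma$.

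The witnesses for all exceptional prefixes of length $\ell$ can be combined into one candidate of the joint election. That election has tolerance $N^{\ell-1}r/\Gamma^2$, so at most $N^{\ell-1}/\Gamma$ prefixes of length $\ell$ are exceptional.

It remains to prove property 2 for $j\ge2$. The joint election for length $j$ elects at most $32\Gamma^2N^{k-j}/r$ candidates. Each private committee for length $j$ has at most $32\Gamma N^{k-j}/r$ members. Recall that $N^{k-1}=r^2$.

If $\ell\ge2$, the number of ancestors is at most the number of members, which is at most
$$N^{j-\ell}\cdot32\Gamma^2N^{k-j}/r\le32\Gamma^2r/N\le Q/\Gamma.$$
If $\ell=1$, each jointly elected candidate contributes just one ancestor. The total is then at most
$$\frac{32\Gamma^2N^{k-j}}r+\frac{N^{j-1}}\Gamma\cdot\frac{32\Gamma N^{k-j}}r\le\frac{32\Gamma^2r}N+32r\le Q.\qquad\square$$

Call the clock time spent in Line 3 *loop time*. In a given tree, an *$\ell$-stage* is a maximal stretch of loop time in which the level-$\ell$ window and $b_{\le\ell}$ are constant. It may span several slots. Let $\Phi_\ell$ be the sum of $b_\ell$ over all $\ell$-stages.

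**Lemma 5.** *In every tree, $q_\ell\Phi_\ell\le5^\ell QY$ for all $\ell$.*

*Proof.* Within a level-1 window, $b_1$ increases through powers of two and $b_1<2y_1$. Thus $\Phi_1\le4Y$.

To bound $\Phi_{\ell+1}$, cut each $\ell$-stage into *pieces* at the boundaries of level-$(\ell+1)$ windows. Within a piece, $b_{\ell+1}$ only increases, by a factor of at least 2 each time. So the piece contributes at most twice its last value of $b_{\ell+1}$.

For the final piece of an $\ell$-stage, that value is at most $b_\ell$. These values total at most $\Phi_\ell$.

For any other piece, use $b_{\ell+1}\le\Gamma y_{\ell+1}+b_\ell\Gamma^{-(N-1)}$. Such a piece is the last one in its level-$(\ell+1)$ window, so the first terms total at most $\Gamma Y$. By (1), an $\ell$-stage has at most $\Gamma^{N-1}$ pieces, so the second terms total at most $\Phi_\ell$.

Hence $\Phi_{\ell+1}\le4\Phi_\ell+2\Gamma Y$, and induction gives $\Phi_\ell\le5^\ell\Gamma Y$. This proves the claim for $\ell\ge2$, and $\Phi_1\le4Y$ proves it for $\ell=1$. □

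**Theorem 1.** *With fixed prices and $m$ access points, there are deterministic online algorithms with the following competitive ratios:*

- *(a) $8^m2^{O(L)}\Lambda^{L/2}$ on graded networks with $L$ granularities;*
- *(b) $2^{O(L)}\Lambda^{(L-1)/2}$ on such networks when all delays are zero;*
- *(c) $8^m(\log\rho)^{O(L)}$ on ordered networks with $L$ granularities;*
- *(d) $8^m2^{O(\sqrt{\log\rho})}$ on all networks.*

*Proof.* We first prove (2b). At each moment of loop time, Lemma 3 gives a tree in which no held leaf scores as much as the reference leaf. Assign the moment to one such tree. Let $u_1,\dots,u_k$ be its reference path and $b$ its current vector.

**Step 1:** Moments when $u_k$ does not fit $b$

Some $u_\ell$ costs more than $b_\ell\ge y_\ell$. Within one level-$\ell$ window, this can hold for a clock time of at most the cost of $u_\ell$. These moments therefore have total length at most $W$.

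**Step 2:** Moments when $u_k$ fits $b$

Apply Lemma 4 with $a=u_1$, and put $C_a(b_{\le0})=\{\text{root}\}$. Let $j\in\{0,\dots,k\}$ be largest such that $\mathrm{val}(C_a(b_{\le j}),b)$ is at least the score of $u_k$. The value $j=0$ qualifies, since $u_k$ fits $b$.

The target of $b$ associated with $C_a(b_{\le j})$ scores at least as much as $u_k$, so it is not held. The algorithm is therefore paying toward the first unheld node $u$ on its path. Let $\ell$ be the level of $u$.

- If $\ell\le j$, then $u$ is an ancestor of a member of $C_a(b_{\le j})$.
- If $\ell>j$, then $u_\ell$ beats $C_a(b_{\le\ell})$ at $b$. This follows from the maximality of $j$, because $\mathrm{val}(u_\ell,b)$ is at least the score of $u_k$.

Within one $\ell$-stage, $a$, $u_\ell$, and $b_{\le\ell}$ are fixed. By Lemma 4, the first case involves at most $kq_\ell$ nodes $u$. The second involves at most $q_\ell$ vectors, hence at most $2kq_\ell$ nodes. Each of these nodes costs at most $b_\ell$, so it is paid for a time of at most $b_\ell/R$ during the stage.

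Summing over stages, levels, and trees, and using Lemma 5, these moments have total length at most
$$M\cdot\frac{3k}R\sum_{\ell=1}^k5^\ell QY\le\frac Y2.$$

**Step 3:** Collecting the bounds

We have $Y\le\varepsilon T'+W+Y/2$, which gives (2b). The argument applies to every finite initial part of an execution, so it also shows that Line 3 terminates. By (2a)–(2c), the ratio is at most $32\gamma k^25^kM^3Q$.

In Tuning I, $Q=64N^{L/2}$. A graded network has one class, so $M<2^m$, which gives (a). An ordered network has at most $(\log\rho+2)^L$ classes, which gives (c). In Tuning II, $M<2^m$ and both $\gamma$ and $Q$ are $2^{O(k)}$, which gives (d).

For (b), use a single tree without the allowance level, so that $k=L$. Score a leaf by the total capacity of its servers, and call a slot settled when the running capacity suffices. The sets $A_\ell$ of Lemma 3 again form a reference solution, and the rest of the analysis is unchanged. Now $M=1$ and $Q=64N^{(L-1)/2}$. □

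## V. Lower Bounds

All networks in this section have one access point. Inputs consist of independent random *phases*. We bound the expected cost per phase of every deterministic algorithm, from any starting state. Repeating phases removes the additive constant, and Yao's principle extends the bounds to randomized algorithms.

### A. Bursts

A suitable workload pattern can make selected devices expensive even though their prices never change.

Fix an integer $G$ and integers $1=n_1,n_2,\dots,n_s$ such that each $n_{\ell+1}/n_\ell$ is an integer in $[1,G/2]$. An *$s$-cluster* is one busy slot. For $\ell<s$, an *$\ell$-cluster* consists of $n_{\ell+1}/n_\ell$ copies of an $(\ell+1)$-cluster, each preceded by $G^{s-\ell-1}$ idle slots. It is padded with idle slots to length $G^{s-\ell}$.

A *burst* is a 1-cluster. It has $n_s$ busy slots, divided equally among its $n_\ell$ $\ell$-clusters. If device $v$ has break-even time $G^{s-\ell}$ for some $\ell\ge2$, its *weight* on the burst is $n_\ell c_v$.

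**Lemma 6.** *Such a device can be kept on in all busy slots of a burst for at most twice its weight. If it is on in a fraction $\theta$ of the busy slots, it costs at least $\theta$ times its weight during the burst.*

*Proof.* Running it throughout one $\ell$-cluster costs $c_v+G^{s-\ell}p_v=2c_v$, which gives the first claim.

For the second, it is on at some point in at least $\theta n_\ell$ of the $\ell$-clusters. Consider one of them together with the idle gap before it. Either the device is switched on during this period, or it runs throughout the gap. Both cost at least $c_v$, and the periods are disjoint. □

### B. Matching Bounds

**Theorem 2.** *Fix $L\ge2$. For all sufficiently large $\rho$, there is a graded network with $L$ granularities, fixed prices, and one access point on which every randomized algorithm has ratio $\Omega(\Lambda^{L/2})$. With zero delays, the bound $\Omega(\Lambda^{(L-1)/2})$ holds. If $L$ may depend on $\rho$, the bound $2^{\Omega(\sqrt{\log\rho})}$ holds, even with zero delays.*

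*Proof.* **Step 1:** The network

Let $N\ge2$ be an integer. A *type* is a vector $e=(e_2,\dots,e_{L+1})\in\{0,\dots,N-1\}^L$. In the zero-delay version we require $e_{L+1}=0$. Let $E$ be the number of types, so $E=N^L$ or $E=N^{L-1}$. Put $|e|=\sum_\ell e_\ell$, $h=\lfloor\sqrt{E/2}\rfloor$, $G=2E^{3N}$, and
$$n_\ell(e)=E^{(\ell-1)N-e_\ell}\quad(2\le\ell\le L),\qquad n_{L+1}(e)=E^{(L+1)N-2e_{L+1}}.$$
With $s=L+1$, these numbers define a burst of length $G^L$. We call it the *$e$-burst* and give each of its busy slots workload $E^{|e|}$.

An *$e$-chain* is a path of devices of granularities $2,\dots,L$. Its granularity-$\ell$ device has switching cost $1/n_\ell(e)$ and break-even time $G^{L+1-\ell}$. Its server has capacity $E^{|e|}$. The server's delay is $E^{-|e|}/n_{L+1}(e)$, or 0 in the zero-delay version.

For every set $H$ of $h$ types there is a cloudlet containing one $e$-chain for each $e\in H$. Each cloudlet has switching cost $h$ and break-even time $\rho_0=hG^L$. The network is graded.

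A phase consists of $\rho_0$ idle slots followed by $h$ bursts of independent uniform types. An offline schedule runs one cloudlet that contains all these types, at cost $2h$. By Lemma 6, it serves each burst with the matching chain for at most $2(L-1)$, plus delay cost at most 1. The running set is closed because clusters are nested. So the optimum pays at most $(2L+1)h$ per phase.

**Step 2:** Chains of other types are expensive

Suppose an $e$-burst is served by at most $h$ cloudlets, none of which contains an $e$-chain. We claim that the burst costs at least $E/2\ge h^2$.

A chain of type $e'\le e$ coordinatewise, with $e'\ne e$, has capacity at most $E^{|e|-1}$. At most $h^2\le E/2$ chains are available, so chains of this kind carry at most half the workload. Hence in each busy slot one of the following holds.

- An $e'$-chain with $e'_\ell>e_\ell$ for some $\ell\le L$ is on. Its granularity-$\ell$ device has weight $n_\ell(e)/n_\ell(e')\ge E$.
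- At least half the workload goes to $e'$-chains with $e'_\ell\le e_\ell$ for all $\ell\le L$ and $\Delta=e'_{L+1}-e_{L+1}\ge1$. Such a chain has $|e'|\le|e|+\Delta$ and $n_{L+1}(e')=E^{-2\Delta}n_{L+1}(e)$. Its delay is thus at least $E^{1-|e|}/n_{L+1}(e)$, and the slot has delay cost at least $E/(2n_{L+1}(e))$.

The second case cannot occur in the zero-delay version. If the first case covers a fraction $\theta$ of the busy slots, summing Lemma 6 over devices gives a total cost of at least $\theta E+(1-\theta)E/2$. This proves the claim.

**Step 3:** The online cost

Call a cloudlet *used* once it has been on during a burst of the phase. Each used cloudlet costs at least $h$ in the phase, since it is either switched on or runs through the initial idle slots.

Call a burst *hard* if, at its start, either at least $h$ cloudlets have been used or no used cloudlet contains its type. Fewer than $h$ cloudlets contain at most $E/2$ types. So each burst is hard with probability at least $1/2$.

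The phase costs at least $h$ times the number of hard bursts. To see this, note that it costs at least $h^2$ if $h$ or more cloudlets are used. If fewer are used and some hard burst uses no new cloudlet, it costs at least $h^2$ by Step 2. Otherwise every hard burst uses a new cloudlet.

The expected cost is therefore at least $h^2/2$, and the ratio is at least $h/(4L+2)$.

Finally, $\log\rho_0=O(L^2N\log N)$. For fixed $L$ we can take $N=\Theta(\Lambda)$ with $\rho_0\le\rho$, which gives the first two bounds. Taking $N=2$ and $L=\Theta(\sqrt{\log\rho})$ in the zero-delay version gives the third. □

Graded networks are ordered, so Theorems 1 and 2 prove all four rows of the table in Section I. For fixed $L$ the hard networks have size quasi-polynomial in $\rho$. For $L=2$ their size is polynomial.

### C. Cloudlets with Identical Servers

We use the following result of Levin [14, Lemma 3.1]. For every integer $h>1$ there is a distribution over unweighted online set cover instances with $512h^2$ sets and at most $h4^h$ elements. Every instance has a cover of size at most $2h$, while every deterministic online algorithm buys at least $h(h+1)/4$ sets in expectation.

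**Theorem 3.** *For all sufficiently large $\rho$, there is an ordered network with two granularities, fixed prices, one unit-capacity server per cloudlet, and zero delays on which every randomized algorithm has ratio $\Omega((\log\rho)^{1/3})$. This holds with one access point and workloads in $\{0,1\}$.*

*Proof.* Put $F=h4^h$, $G=2F^2$, and $s=512h^2+1$. Index the sets by $\ell=2,\dots,s$, and create one cloudlet for each. Every cloudlet has switching cost $F$ and break-even time $\rho_0=FG^{s-1}$. The server of cloudlet $\ell$ has switching cost $F^{1-\ell}$ and break-even time $G^{s-\ell}$.

Encode an element as a burst of unit workload, with $n_\ell=F^{\ell-1}$ if set $\ell$ contains the element and $n_\ell=F^\ell$ otherwise. Server $\ell$ has weight 1 in the first case and $F$ in the second. A phase consists of $\rho_0$ idle slots followed by the bursts of a random instance. By Lemma 6, the optimum pays at most $2h\cdot2F+2F\le6hF$ per phase.

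A controller yields an online set cover algorithm as follows. Simulate each element's burst and buy the sets whose cloudlets are on during it. If the element is still uncovered, buy any set that contains it.

Each purchase of the first kind corresponds to cloudlet cost at least $F$, as in Step 3 above. Each purchase of the second kind corresponds to a burst served only by servers of weight $F$, which has server cost at least $F$ by Lemma 6. So the controller pays at least $Fh(h+1)/4$ per phase in expectation, and its ratio is at least $h/24$. Since $\log\rho_0=O(h^3)$, the theorem follows. □

With Theorem 1(c), this shows that the optimal ratio for the model of [1] is $(\log\rho)^{\Theta(1)}$ when prices and $m$ are fixed and the network is ordered.

## VI. Related Work

One line of work concerns switching hardware on and off. Lin et al. [2] introduced lazy capacity provisioning for identical servers. Albers and Quedenfeld obtained the optimal integral ratios for that setting [3], and the optimal deterministic ratio $2d$ for $d$ server types with fixed prices [4]. Augustine et al. [5] studied one device with several sleep states. Jiao et al. [1] introduced the two-granularity problem.

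Of these, only [1] lets the controller choose among coarse units that contain servers. Its algorithm is efficient and accepts arbitrary prices. Our bounds need stable prices and few access points. In that regime they remove the dependence on network size and, for ordered networks, reduce the dependence on $\rho$ from linear to polylogarithmic.

A second line concerns online covering and leasing. Meyerson [6] introduced the parking permit problem, recently revisited by Coester and Turoczy [7]. Our aligned windows and recursive bursts descend from Meyerson's constructions. Abshoff et al. [8] gave bounds for set multicover leasing that are logarithmic in both the number of sets and the number of elements. Bhattacharya et al. [9] treated fractional covering and packing with movement costs. Such size-dependent bounds can be smaller than ours on small instances, but they do not measure the effect of nesting.

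We also borrow several tools. Paying toward several alternatives at an equal rate follows Koufogiannakis and Young [11]. The square-root trade-off, with a hard instance made of all subsets of one size, is familiar from online set cover [12] over a known universe. Doron-Arad and Naor [13] first proved a randomized lower bound of the square root of the number of sets, and Theorem 3 relies on Levin's version [14]. Lemma 1 is due to Jiang et al. [10]. We know of no earlier use of stable committees in right-sizing or leasing.

## VII. Conclusion

With fixed prices and a fixed number of access points, each granularity of a graded hierarchy multiplies the optimal competitive ratio by $\Theta(\sqrt{\log\rho/\log\log\rho})$. Over all hierarchies the ratio is $2^{\Theta(\sqrt{\log\rho})}$. Randomization changes neither statement. It remains open to find the exact exponent for ordered networks, the right dependence on the number of access points, and a polynomial-time algorithm with comparable guarantees.
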